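# Restricted-dimension subgradient descent: sharp logarithmic exponents for a fixed function

Claude

*Autonomous unpublished manuscript*

## Abstract

Lower bounds in convex optimization usually build a new function for each number of iterations $T$, often in a dimension that grows with $T$. They do not say how slowly a method can converge on one function in one dimension.

This text answers that question for projected subgradient descent with the best possible step sizes. We fix a convex Lipschitz function on a compact convex subset of $\mathbb R^d$, a subgradient oracle and a starting point. The step sizes may be any nonnegative numbers, chosen with full knowledge of these data and of $T$.

We construct a single problem in the plane on which every choice of step sizes has error at least $T^{-1/2}(\ln T)^{-2-o(1)}$ for all large $T$. For $d\ge3$ we construct one with error at least $T^{-1/2}(\ln T)^{-1-o(1)}$. Both exponents are optimal: on every problem of the given dimension, suitable step sizes match the bound, up to the $o(1)$, for infinitely many $T$. The critical exponent of the logarithm is therefore $2$ in the plane and $1$ in every higher finite dimension, whereas in Hilbert space it is $1/2$.

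## 1 Introduction: Lower bounds in convex optimization

### 1.1 Problem instances

**Definition 1.1 (Instance).** An **instance** in $\mathbb R^d$ consists of a compact convex set $\mathcal S\subset\mathbb R^d$, a convex function $f:\mathcal S\to\mathbb R$, a point $z_1\in\mathcal S$, and a bounded map $g:\mathcal S\to\mathbb R^d$, the **oracle**, such that
$$f(q)\ge f(z)+\langle g(z),q-z\rangle\qquad\text{for all }z,q\in\mathcal S.$$

Since $g$ is bounded, $f$ is Lipschitz. We write $z^*$ for a minimizer and $f^*=f(z^*)$. The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on the instance.

### 1.2 The classical lower bound

For each $T$ there is an instance of dimension about $T$ on which every method that stays in the span of the observed subgradients has error $\Omega(1/\sqrt T)$ ([1], Theorem 3.13). This argument has no counterpart in fixed dimension, where cutting-plane methods converge linearly. A polynomial lower bound there has to exploit the particular update of subgradient descent.

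## 2 Subgradient descent

### 2.1 Runs and step sizes

A **run** on an instance is a sequence
$$z_{t+1}=\Pi_{\mathcal S}\big(z_t-\eta_t\,g(z_t)\big),\qquad \eta_t\ge0,$$
where $\Pi_{\mathcal S}$ is the Euclidean projection.

**Definition 2.1 (Optimal final iterate error).** For a given instance, let
$$E(T)=\inf_{\eta_1,\dots,\eta_{T-1}\ge0} f(z_T)-f^*.$$

Zero steps are allowed, so $E$ is nonincreasing. A lower bound on $E$ applies to all nonnegative step size rules at once, including horizon-dependent schedules, Polyak steps, line searches and randomized rules. The oracle is part of the instance: the method chooses the step size but not the subgradient.

### 2.2 Earlier convergence results

With $\eta_t=1/\sqrt t$, the worst-case final iterate error in unrestricted dimension is $\Theta(\ln T/\sqrt T)$ [2, 3]. Sales [4] proved an $O(1/\sqrt T)$ bound for $d=1$ and proposed the study of lower bounds in restricted dimension.

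For the standard schedules, Liu and Lu [5] obtained a lower bound of $\Omega(\ln d/\sqrt T)$ when $d\le T$. Beretta, Cesari, Colomboni and Paudice [6] showed that the best constant step size has worst-case error $\Theta(\sqrt{\min(d,\ln T)/T})$. Kornowski and Shamir [7] found the optimal dimension-free rate $\Theta(\sqrt{\ln T/T})$ for predetermined schedules that do not depend on $T$. In these lower bounds, the function is chosen after the schedule and the horizon.

The closest work on a fixed function is by Siegel and Wojtowytsch [8]. They used the finite length of trajectories to show that gradient flow can converge more slowly in Hilbert space than in finite dimension, by a logarithmic factor. For gradient flow, they found no such difference between the line and higher finite dimensions.

For subgradient descent, the two extreme dimensions are handled by standard arguments.

- **The line.** At a non-optimal point, $-g$ points towards $z^*$. Hence $E(2)=0$.
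- **Hilbert space** (with $\mathcal S$ closed and bounded). Polyak's step size [9] gives $\sum_T E(T)^2<\infty$. Conversely, let $b\in\ell^2$ be positive and decreasing. Take $f(z)=\sup_i(z^{(i)}+b_i)$ on the ball of radius $\|b\|$, start at $0$, and let the oracle use the least maximizing index when $f>0$. Then $f^*=0$, and $z_T$ is supported on the first $T-1$ coordinates, so $E(T)\ge b_T$.

### 2.3 Goals of this work

We determine what happens between these extremes.

**Definition 2.2 (Critical exponent).** Let $\theta_d$ be the infimum of those $\theta$ for which some instance in $\mathbb R^d$ satisfies $E(T)\gtrsim T^{-1/2}(\ln T)^{-\theta}$ for all large $T$.

The examples above give $\theta_1=\infty$, and the value $1/2$ in Hilbert space.

**Theorem 2.1.** *We have $\theta_2=2$, and $\theta_d=1$ for every finite $d\ge3$.*

Section 3 constructs the slow instances. Sections 4 and 5 prove the matching upper bounds on $E$.

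## 3 Lower bounds for final iterate error where $d\ge2$

**Theorem 3.1.** *There is an instance in $\mathbb R^2$ such that, for all large $T$,*
$$E(T)\gtrsim\frac1{\sqrt T\,(\ln T)^2(\ln\ln T)^4}.$$
*There is an instance in $\mathbb R^3$, and hence by embedding in every $\mathbb R^d$ with $d\ge3$, such that, for all large $T$,*
$$E(T)\gtrsim\frac1{\sqrt T\,\ln T\,(\ln\ln T)^3}.$$
*Both bounds also hold for every convex combination of the first $T$ iterates of any run.*

Each function has a narrow valley in the direction of a coordinate $y$. A long step from the valley floor makes progress in $y$ but lands on a wall, and the wall is tilted so that returning to the floor undoes the progress.

*Proof.* For $j\ge1$ put
$$a_j=\frac1{\log_2(j+1)},\qquad \Delta_j=a_j-a_{j+1}\asymp\frac1{j\ln^2(j+1)},\qquad c_j=2+a_j.$$
The sequence $\Delta_j$ is decreasing. Set $c_\infty=2$ and $2^{-\infty}=0$.

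Let $H:[0,1]\to\mathbb R$ be convex, with $H(0)=0$ and left derivative $H'\in[0,1]$, and put $H'(0)=0$. For $n\ge0$ and $y\in[0,1]$ define
$$\Gamma_H(n,y)=\max\Big\{\,n+H(y),\ \max_{1\le j\le\infty}c_j\,(n-2^{-j}y)\Big\}.$$
We call $n+H(y)$ the *floor* and the term with index $j$ the *$j$th wall*. The maximum is attained because the walls converge to wall $\infty$. The function $\Gamma_H$ is convex, and it is increasing in $n$.

**Claim 3.1.1.** If the floor attains the maximum, then $n\le H(y)$. If a wall $j>k$ attains it, then $n\le3\cdot2^{-k}y/\Delta_k$.

*Proof.* For the first statement, compare the floor with wall $\infty$, which equals $2n$. For the second, comparison with wall $k$ gives $c_jn\ge c_k(n-2^{-k}y)$. Now use $c_k-c_j\ge\Delta_k$ and $c_k\le3$. $\square$

**The instances.** Let $s_j=\rho\,2^{-j}$, where $\rho\in(0,1/3]$ is so small that $8s_j\le\Delta_{j+1}$ for all $j$. Define $G$ and $V$ by $G(0)=V(0)=0$ and
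$$G'=s_j\ \text{ on }(a_{j+1},a_j],\qquad V'(v)=\big(3+\ln(1/v)\big)^{-2}.$$
Note that $s_k\Delta_k\le G(a_k)\le2s_k\Delta_k$. In both dimensions we take $f=\Gamma_G(n,y)$, with the following data.

- For $d=2$: $\ \mathcal S=\{(x,y):0\le y\le1,\ |x|\le y\}$, $\ n=|x|$, and $z_1=(0,1)$.
- For $d=3$: $\ \mathcal S=\{(x,v,y):0\le v,y\le1,\ |x|\le v+y\}$, $\ n=\Gamma_V(|x|,v)$, and $z_1=(0,0,1)$.

In both cases $f$ is convex, $n\ge|x|$, $f\ge G(y)$, and $f^*=f(0)=0$.

At each point, the oracle fixes a maximal piece of each $\Gamma$ and applies the chain rule, using $G'$, $V'$ and $\operatorname{sign}(0)=1$. This gives a bounded subgradient whose $x$-component $g_x$ is a positive multiple of $\operatorname{sign}(x)$.

For a coordinate $\zeta\in\{v,y\}$, call $r_\zeta=g_\zeta/|g_x|$ its *tilt*. The tilt $r_v$ equals $V'(v)$ on the floor of $\Gamma_V$ and $-2^{-j}$ on its $j$th wall. The tilt $r_y$ equals $G'(y)/c$ on the floor of $\Gamma_G$ and $-2^{-j}/c$ on its $j$th wall, where $c\in[1,3]$ is the slope of $n$ with respect to $|x|$. All tilts lie in $[-1,1]$.

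Write $\xi=|x|$, so that $\xi\le2$. A superscript $+$ denotes the value after one step, and $(a)_+=\max(a,0)$.

**Claim 3.1.2 (One step of any size).** Let $\zeta\in\{v,y\}$ have tilt $r$, and suppose $\zeta^+<1$. Then
$$\zeta^+\ge\zeta-r(\xi+\xi^+)\ \text{ if }r\ge0,\qquad \zeta^+\ge\zeta+|r|\,(\xi-\xi^+)_+\ \text{ if }r\le0.$$

*Proof.* Put $\ell=\eta|g_x|$. Before projection, the $x$-coordinate has absolute value $|\xi-\ell|$ and the $\zeta$-coordinate is $\zeta-r\ell$.

Projection subtracts a nonnegative combination of the outer normals of the constraints active at the new point. Let $\mu$ be the total weight of the two constraints $\pm x-v-y\le0$ (in the plane, $\pm x-y\le0$). The constraint $\zeta\le1$ is inactive, so
$$|\xi-\ell|\le\xi^++\mu,\qquad \zeta^+\ge\zeta-r\ell+\mu.$$
The first inequality gives $\ell-\mu\le\xi+\xi^+$ and $\ell+\mu\ge(\xi-\xi^+)_+$. Substitute these in the second, using $\mu\ge|r|\mu$. $\square$

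Fix a large $k$ and put
$$s=s_k,\qquad \varepsilon=G(a_k)\asymp2^{-k}\Delta_k,\qquad w=3\cdot2^{-k}/\Delta_k\ge\varepsilon.$$

**Claim 3.1.3 (Crossing a band).** If a run has $y_t\le a_{k+1}$ for some $t\le T$, then
$$\sum_{t<T:\ n_t\le\varepsilon}\big(\varepsilon+\min(\xi_{t+1},w)\big)\ge\frac{\Delta_k}{4s}.\tag{1}$$

*Proof.* Let $t_1$ be the first time with $y_t\le a_{k+1}$. Let $t_0$ be the least index such that $y_t\le a_k$ for all $t\in[t_0,t_1]$. Then $y_{t_0-1}\in(a_{j+1},a_j]$ for some $j<k$, and Claim 3.1.2 gives
$$y_{t_0}\ge a_{j+1}-4s_j\ge\tfrac12(a_{j+1}+a_{j+2})\ge a_{k+1}+\tfrac12\Delta_k.$$
So the potential $\Psi=y+s(\xi-w)_+$ falls by at least $\Delta_k/2-2s\ge\Delta_k/4$ between times $t_0$ and $t_1$. We bound its change in each of these steps by Claims 3.1.1 and 3.1.2, according to the piece of $\Gamma_G$ that the oracle uses.

*Case 1: a wall $j\le k$.* Then $r_y\le-2^{-k}/3\le-s$. Hence $y^+\ge y+s(\xi-\xi^+)_+$, and $\Psi^+\ge\Psi$.

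*Case 2: a wall $j>k$.* Then $\xi\le n\le w$ and $y^+\ge y$, so again $\Psi^+\ge\Psi$.

*Case 3: the floor.* Then $\xi\le n\le\varepsilon\le w$ and $0\le r_y\le s$. Hence
$$\Psi^+-\Psi\ge-s(\xi+\xi^+)+s(\xi^+-w)_+\ge-s\big(\varepsilon+\min(\xi^+,w)\big).$$
Summing over the steps proves (1). $\square$

**The bound for $d=2$.** Each term of (1) is at most $2w$, so (1) forces
$$T\ge\frac{\Delta_k}{8sw}\ge T_k:=\frac{4^k\Delta_k^2}8.$$
Given a large $T$, take the least $k$ with $T<T_k$. Then $T_k\asymp T$ and $k\asymp\ln T$. The first $T$ iterates, and all their convex combinations, have $y>a_{k+1}$. Their error is therefore at least
$$G(a_{k+1})\asymp2^{-k}\Delta_k\asymp\Delta_k^2/\sqrt T,$$
which is the first bound of the theorem.

**The bound for $d=3$.** The extra coordinate prevents the terms of (1) from being as large as $w$ on average.

**Claim 3.1.4.** For large $k$, every run on the three-dimensional instance satisfies
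$$\sum_{t<T:\ n_t\le\varepsilon}\min(\xi_{t+1},w)\lesssim\varepsilon k^4+T\varepsilon\ln^2k.$$

*Proof.* Define $B<1$ by $V(B/2)=\varepsilon$, and put $\sigma=V'(B)$. By Claim A.1, $\sigma B\asymp\varepsilon$ and $\ln(1/B)\asymp k$. Thus $\sigma\asymp k^{-2}$ and $B\asymp\varepsilon k^2$. Since $w\asymp\varepsilon k^2\ln^4k$, we have $\sigma w\le B/2$ for large $k$.

Choose $i$ with $2\sigma\le2^{-i}<4\sigma$, and put $\omega=3\cdot2^{-i}B/\Delta_i$. Then $i\asymp\ln k$, so
$$\varepsilon\le V(B)\le\sigma B\le\omega\lesssim\varepsilon\ln^2k.$$
We show that $\Theta=\min(B,\,v+2\sigma\xi)$ satisfies, at every step,
$$\Theta^+\ge\Theta-3\sigma\omega+\sigma\min(\xi^+,w)\,\mathbf 1[n\le\varepsilon].\tag{2}$$

Since $n\ge\xi+V(v)$, the condition $n\le\varepsilon$ implies $v\le B/2$ and $\xi\le\omega$. Together with $\sigma w\le B/2$, this shows that the right side of (2) never exceeds $B$. We may therefore assume $v^+<1$, and it suffices to prove (2) with $v^++2\sigma\xi^+$ on the left.

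*Case 1: $v\le B$ and $\xi\le\omega$.* This is the only case in which $n\le\varepsilon$ is possible. Here $r_v\le\sigma$, so Claim 3.1.2 gives
$$v^++2\sigma\xi^+\ge v-\sigma\xi+\sigma\xi^+\ge\Theta-3\sigma\omega+\sigma\xi^+.$$

*Case 2: $v\le B$ and $\xi>\omega$.* By Claim 3.1.1, the oracle uses a wall $j\le i$ of $\Gamma_V$. Hence $r_v\le-2\sigma$, and $v^++2\sigma\xi^+\ge v+2\sigma\xi$.

*Case 3: $v>B$.* On a wall, $v^+\ge v>B$. On the floor, $\xi\le V(v)$ and $r:=V'(v)\ge\sigma$. Using $v^+\ge0$, Claim 3.1.2 and Claim A.1 in turn,
$$v^++\sigma\xi^+\ge\frac\sigma r\,(v^++r\xi^+)\ge\sigma\Big(\frac v{V'(v)}-V(v)\Big)\ge B-\sigma V(B)\ge\Theta-\sigma\omega.$$

This proves (2). Since $0\le\Theta\le B$, summing (2) bounds the sum in the claim by $B/\sigma+3\omega T$. $\square$

We have $\Delta_k/(s\varepsilon)\asymp4^k$. So (1) and Claim 3.1.4 force $T\ge T_k':=c'\,4^k/\ln^2k$ for large $k$, with a constant $c'>0$. Given a large $T$, choose $k$ with $T'_{k-1}\le T<T'_k$. As before, the error is at least
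$$G(a_{k+1})\asymp2^{-k}\Delta_k\asymp\frac{\Delta_k}{\sqrt T\,\ln k},$$
which is the second bound of the theorem. $\square$

## 4 Upper bound for optimal final iterate error where $d$ is finite

Rescaling space and function values changes $E$ by a constant factor. From now on we assume $\operatorname{diam}\mathcal S\le1$, $\|g\|\le1$ and $f^*=0$. Put
$$K(\lambda)=\{z\in\mathcal S:f(z)\le\lambda\},$$
so that $K(1)=\mathcal S$. At a non-optimal point let $u(z)=g(z)/\|g(z)\|$. A *move of length $\ell$* is the step $z\mapsto\Pi_{\mathcal S}(z-\ell u(z))$.

We use the classical estimate behind the perceptron and Polyak's method.

**Claim 4.0.1.** Let $q\in\mathcal S$ and $\delta>0$. Suppose that $f(q)\le\varepsilon-\delta$, or that $K(\varepsilon)$ contains the ball of radius $\delta$ about $q$. Then every $z\in\mathcal S\setminus K(\varepsilon)$ satisfies $\langle u(z),z-q\rangle\ge\delta$. A move of length $\delta$ from such a point decreases $\|z-q\|^2$ by at least $\delta^2$. Hence $K(\varepsilon)$ is reached within $\|z-q\|^2/\delta^2$ moves.

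*Proof.* Apply the subgradient inequality at $z$ to the point $q$ in the first case, and to $q+\delta u(z)$ in the second. Then expand $\|z-\delta u(z)-q\|^2$ and use that projection is nonexpansive. $\square$

A sequence $(p_k)$ is *self-contracted* if $\|p_j-p_l\|\le\|p_i-p_l\|$ whenever $i\le j\le l$. By a theorem of Daniilidis, David, Durand-Cartagena and Lemenant ([10], Theorem 3.3), a self-contracted sequence of diameter at most $1$ in $\mathbb R^d$ satisfies $\sum_k\|p_{k+1}-p_k\|\le C_d$, where $C_d$ depends only on $d$. The next result carries the finite-length argument of [8] over to subgradient descent.

**Theorem 4.1.** *Every instance in $\mathbb R^d$ satisfies $\sum_TE(T)/\sqrt T<\infty$. In particular,*
$$\liminf_{T\to\infty}\sqrt T\,\ln T\cdot E(T)=0.$$

*Proof.* Let $p_0=z_1$. Given $p_k\in K(2^{-k})$, make moves of length $2^{-k-2}$ until the iterate lies in $K(2^{-k-1})$. Call the resulting point $p_{k+1}$, and let $n_k\ge0$ be the number of moves.

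For $l\ge k+2$, Claim 4.0.1 applies to this stage with $q=p_l$. It gives
$$\|p_{k+1}-p_l\|\le\|p_k-p_l\|,\qquad n_k\le4^{k+2}\|p_k-p_{k+2}\|^2.$$
The first inequality is trivial for $l=k+1$, so $(p_k)$ is self-contracted.

At the $n_k$ consecutive times at which the moves of stage $k$ begin, we have $E(T)\le2^{-k}$. If there are only finitely many moves in total, then $E$ vanishes after the last one. Therefore
$$\sum_T\frac{E(T)}{\sqrt T}\le\sum_k2^{-k}\cdot2\sqrt{n_k}\le8\sum_k\|p_k-p_{k+2}\|\le16\,C_d.$$
The last assertion follows because $\sum_{T\ge2}1/(T\ln T)$ diverges. $\square$

## 5 Upper bound for optimal final iterate error where $d=2$

**Theorem 5.1.** *For every instance in $\mathbb R^2$, there are a constant $C$ and infinitely many $T$ with*
$$E(T)\le\frac{C(\ln\ln T)^8}{\sqrt T\,(\ln T)^2}.$$

The idea is that a planar valley cannot have strongly tilted walls at every scale. We find levels at which the walls are nearly parallel, and take long steps there.

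*Proof.* If $\mathcal S$ is a segment or a point, one projected step reaches $z^*$. So assume that $\mathcal S$ has interior.

Let $N(\varepsilon)$ be the least number of moves needed to reach $K(\varepsilon)$ from $z_1$. By Claim 4.0.1, $N(\varepsilon)\le\varepsilon^{-2}$. Let $m$ be a sufficiently large integer, and put $L=\ln m$ and $\gamma=L^3/m$. We will find $\varepsilon\in[2^{-3m},2^{-m}]$ with
$$N(\varepsilon)\lesssim\gamma^4L^4/\varepsilon^2.\tag{3}$$
This suffices. It yields $T\asymp\gamma^4L^4/\varepsilon^2$ with $\ln T\asymp m$ and $E(T)\le\varepsilon\asymp L^8/(m^2\sqrt T)$.

**Choice of scale.** Let $D(\lambda)$ be the diameter of $K(\lambda)$ and $W(\lambda)$ its minimal width. For $\lambda<\lambda'$, the set $K(\lambda)$ contains $z^*+(\lambda/\lambda')(K(\lambda')-z^*)$. So $W(\lambda)/\lambda$ is nonincreasing, and it is at least $W(1)>0$ for $\lambda\le1$. We also use Blaschke's theorem that a planar convex body of minimal width $W$ contains a disc of radius $W/3$.

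Two situations are easy.

- If $W(\lambda)\ge\lambda/(\gamma L)^2$ for some $\lambda\in[2^{-2m},2^{-m}]$, then Claim 4.0.1 gives $N(\lambda)\le9/W(\lambda)^2$, and (3) holds.
- If $D(2^{-2m})\le\gamma^2$, then two applications of Claim 4.0.1 give $N(2^{-3m})\le2^{4m}+\gamma^42^{6m}$, and (3) holds.

Otherwise, the monotone functions $\ln(W(\lambda)/\lambda)$ and $\ln D(\lambda)$ each vary by $O(L)$ on $[2^{-2m},2^{-m}]$. This interval contains $\Theta(m/L)$ nonoverlapping intervals $[\lambda_0,\lambda_1]$ with $\lambda_1=m^7\lambda_0$. On one of them, both functions vary by $O(L^2/m)\le\gamma$. Fix that interval, and put $\kappa=W(\lambda_0)/\lambda_0$ and $P=D(\lambda_0)$. Then
$$W(1)\le\kappa\le(\gamma L)^{-2},\quad \gamma^2\le P\le1,\quad W(\lambda_1)\ge e^{-\gamma}\kappa\lambda_1,\quad D(\lambda_1)\le(1+2\gamma)P.$$
All levels in this interval are at most $2^{-m}$. They are thus exponentially small compared with $P$, $\gamma$ and $1/\kappa$, which we use freely.

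Let $J$ be a diameter of $K(\lambda_0)$. Choose orthonormal coordinates $z=(z_x,z_y)$ in which $J$ runs from $(0,0)$ to $(0,P)$. Either endpoint may serve as the origin. We call $z_y$ the *height* of $z$. All heights in $K(\lambda_1)$ lie in $[-2\gamma P,(1+2\gamma)P]$.

Call $\lambda$ a *middle level* if $m\lambda_0\le\lambda\le m^6\lambda_0$. For such a level put $\tau=(\lambda-\lambda_0)/(\lambda_1-\lambda_0)$, so that $(1-1/m)\lambda/\lambda_1\le\tau\le\gamma$. Convexity and the bounds above give
$$K(\lambda)\supseteq\tau K(\lambda_1)+(1-\tau)J,\qquad \tau W(\lambda_1)\ge(1-2\gamma)\kappa\lambda\ge(1-2\gamma)W(\lambda).\tag{4}$$

**Claim 5.1.1 (Nearly parallel walls).** Let $\lambda$ be a middle level and $z\in K(\lambda)$. Then $|z_x|\le3\kappa\lambda$. If moreover $z_y\ge P/2$, and $\langle\nu,z-q\rangle\ge0$ for all $q\in K(\lambda)$, then
$$\nu_y\ge-24\gamma\kappa\lambda\,\|\nu\|/P.$$

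*Proof.* Write $W=W(\lambda)\le\kappa\lambda$, and let the unit vector $e$ be a direction in which $K(\lambda)$ has width $W$. Comparing widths in (4) gives $W\ge(1-2\gamma)W+(1-\tau)P|e_y|$. Hence $|e_y|\le4\gamma W/P$, and so $|e_x|\ge1/2$. Since $0\in K(\lambda)$, we have $|\langle e,z\rangle|\le W$. Therefore $|z_x|\le2(W+2P|e_y|)\le3W$.

Now let $\|\nu\|=1$. Choose the sign of $e$ so that $\nu=\alpha e+\beta(0,1)$ with $0\le\alpha\le2$. Let $q^+$ maximize and $q^-$ minimize $\langle e,\cdot\rangle$ over $\tau K(\lambda_1)$, which is a subset of $K(\lambda)$. By (4),
$$\langle e,z-q^+\rangle=\langle e,z-q^-\rangle-\langle e,q^+-q^-\rangle\le2\gamma W.$$
Thus $0\le\langle\nu,z-q^+\rangle\le4\gamma W+\beta(z_y-q^+_y)$. Since $z_y-q^+_y\ge P/4$, we get $\beta\ge-16\gamma W/P$. Hence $\nu_y=\alpha e_y+\beta\ge-24\gamma W/P$. $\square$

**Claim 5.1.2 (Halving the error).** If $m\lambda_0\le\varepsilon\le m^3\lambda_0$, then $K(\varepsilon)$ can be reached from any $z^\circ\in K(2\varepsilon)$ in $O(\gamma^4L/\varepsilon^2)$ moves.

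*Proof.* Orient $J$ so that $z^\circ_y\ge P/2$. Let $o$ be the centre of a disc of radius $W(\lambda_1)/3$ in $K(\lambda_1)$. Apply (4) with $\lambda=\varepsilon$. It shows that $K(\varepsilon)$ contains the disc of radius $\delta=\kappa\varepsilon/4$ about every point of the vertical segment $I=\tau o+(1-\tau)J$. The bottom of $I$ has height below $P/2$, and its top has height at least $(1-2\gamma)P$.

Translate the origin to the top of $I$. In the new coordinates put
$$h=z^\circ_y\le4\gamma P,\qquad b=12\kappa\varepsilon,\qquad A=\frac\varepsilon{\gamma^2L},\qquad \sigma=\frac\delta{10\gamma P}.$$
For large $m$ we have $\delta\le b\le A$ and $\sigma\le1/2$. By Claim 5.1.1, every $z\in K(2\varepsilon)$ has $|z_x|\le b$.

If $h\le0$, then $z^\circ$ is within $b$ of $I$, and Claim 4.0.1 finishes in $O(1)$ moves. So assume $h>0$.

We stop whenever a point considered below lies in $K(\varepsilon)$. For $z\in\mathcal S\setminus K(\varepsilon)$, let $\nu$ denote either $u(z)$ or an outer normal vector of $\mathcal S$ at $z$. In both cases $\langle\nu,z-q\rangle\ge0$ for all $q\in K(f(z))$. We need three facts.

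- **(F1)** $\langle u(z),z\rangle\ge\delta$. This is Claim 4.0.1 with $q=0$.
- **(F2)** If $0\le z_y\le h$ and $|z_x|>b$, then $\nu_xz_x\ge0$. Indeed, $f(z)>2\varepsilon$, and the segment $[0,z^\circ]\subset K(2\varepsilon)$ contains a point $q$ with $q_y=z_y$ and $|q_x|\le b$.
- **(F3)** If $z$ is within $10A$ of $[0,z^\circ]$, then $\nu_y\ge-\sigma\|\nu\|/100$. Indeed, $f(z)\in(\varepsilon,11A]$ is a middle level, and the original height of $z$ is at least $P/2$. So Claim 5.1.1 applies, and $24\gamma\kappa\cdot11A/P=O(\sigma/L)$.

Call $z\in\mathcal S$ *admissible* if $0<z_y\le h$ and $|z_x|\le2A$. The point $z^\circ$ is admissible. From an admissible $z$, we show that at most two moves reach either a point of height at most $0$, or an admissible point lower than $z$ by at least $\sigma A/2$.

All points of $\mathcal S$ involved will be within $7A$ of $z$, and $z$ is within $3A$ of $[0,z^\circ]$. So (F3) applies throughout. Write $u=u(z)$.

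*Case 1: $u_y\ge\sigma$.* A move of length $A$ ends at $z'=z-Au-\nu$, where $\nu$ is an outer normal at $z'$ with $\|\nu\|\le A$. By (F3),
$$z'_y\le z_y-0.99\,\sigma A.\tag{5}$$
Suppose $z'_y>0$. We have $|z_x-Au_x|\le2A$: this is immediate if $|z_x|\le b$, and follows from (F2) otherwise. If $|z'_x|>b$, then (F2) at $z'$ gives $|z'_x|\le|z'_x+\nu_x|=|z_x-Au_x|$. So $z'$ is admissible.

*Case 2: $u_y<\sigma$.* By (F1), $u_xz_x\ge\delta-\sigma h>0$. By symmetry we may take $z_x>0$. By (F3), $|u_y|\le\sigma$, so $u_x\ge1/2$. Put $\ell=(z_x+A)/u_x\le6A$, and consider the continuous curve
$$z(t)=\Pi_{\mathcal S}(z-tu)=z-tu-\nu(t),\qquad0\le t\le\ell.$$
Each of its points is reachable in one move, so we may assume that all have positive height. Since $\|\nu(t)\|\le t$, (F3) gives
$$z(t)_y\le z_y+0.12\,\sigma A\le5\gamma P.$$

*Case 2a: some $z(t)$ has $|z(t)_x|\le\delta/2$.* Move there. By (F1), $u(z(t))_y\ge\delta/(10\gamma P)=\sigma$. A second move, of length $A$, lowers the height by at least $0.99\,\sigma A$, as in (5). The net descent exceeds $\sigma A/2$, and the final $x$-coordinate has absolute value at most $A+\delta/2\le2A$.

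*Case 2b: there is no such $t$.* By continuity, $z'=z(\ell)$ has $z'_x>\delta/2$. The normal $\nu=\nu(\ell)$ has $\nu_x=-A-z'_x\le-A$. Since $0\in\mathcal S$, we have $\langle\nu,z'\rangle\ge0$. Hence $\nu_yz'_y\ge A\delta/2$, and so $\nu_y\ge\sigma A$. Consequently
$$z'_y=z_y-\ell u_y-\nu_y\le z_y-0.94\,\sigma A.$$
As $\nu_xz'_x<0$, (F2) forces $z'_x\le b$. So $z'$ is admissible.

We repeat this procedure until the height is at most $0$. The number of moves is at most
$$2+\frac{4h}{\sigma A}\lesssim2+\frac{\gamma^2P^2}{\delta A}\lesssim\frac{\gamma^4L}{\varepsilon^2}.$$
The final point has height in $[-7A,0]$ and $|z_x|\le9A$, so it is within $12A$ of the origin. Claim 4.0.1 then reaches $K(\varepsilon)$ in $144A^2/\delta^2=O(m^4)$ further moves. This is negligible because $\varepsilon\le2^{-m}$. $\square$

Finally, let $\varepsilon=m\lambda_0$ and $j=\lceil2\log_2m\rceil$. We have $N(2^j\varepsilon)\le m^{-4}\varepsilon^{-2}\le\gamma^4\varepsilon^{-2}$. Apply Claim 5.1.2 to the targets $2^{j-1}\varepsilon,\dots,2\varepsilon,\varepsilon$ in turn. The bounds on the costs form a geometric series with sum $O(\gamma^4L/\varepsilon^2)$, which proves (3). $\square$

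*Proof of Theorem 2.1.* Theorem 3.1 gives $\theta_2\le2$, and $\theta_d\le1$ for $d\ge3$. Theorem 4.1 gives $\theta_d\ge1$, and Theorem 5.1 gives $\theta_2\ge2$. $\square$

## 6 Future directions

Our upper and lower bounds differ by powers of $\ln\ln T$. An exact summability criterion, like square summability in Hilbert space, would close this gap. Natural candidates are $\sum_T E(T)^{1/2}T^{-3/4}<\infty$ in the plane and the condition of Theorem 4.1 for $d\ge3$.

The steps in Theorem 5.1 use the geometry of the instance, and we do not know whether a rule that sees only the oracle's answers attains the same exponent. Our lower bounds rely on the oracle's fixed choice of subgradient at $x=0$. The critical exponents for a method that may also select its subgradients are not determined here.

## A Scalar inequalities

**Claim A.1.** Let $V(0)=0$ and $V'(v)=(3+\ln(1/v))^{-2}$ on $(0,1]$. Then $v/V'(v)-V(v)$ is increasing, and $\tfrac12vV'(v)\le V(v)\le vV'(v)$.

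*Proof.* Put $\Lambda=3+\ln(1/v)\ge3$. The derivative of $v/V'(v)=v\Lambda^2$ is $\Lambda^2-2\Lambda\ge3>V'(v)$, which proves the first statement. It also shows that $V'(v)/v$ is decreasing. Since $V'$ is increasing, we have $(t/v)V'(v)\le V'(t)\le V'(v)$ for $0<t\le v$. Integrating over $t$ gives the second statement. $\square$
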